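# Rules That Are Linear on RDF Graphs and Almost Cubic on Triplestore Schemas

Claude

*Autonomous unpublished manuscript*

## Abstract

Whether an inference rule can fire on some graph described by a triplestore schema can be decided by running the rules on the schema's critical instance, whose size is at most cubic. Pareti, Konstantinidis, Norman and Şensoy avoid this instance through query rewriting. We show that, in the worst case, no deterministic algorithm avoids its cost. We construct a fixed recursive set of RDF rules for which firing is decidable in linear time on every graph, while applicability on schemas with $n$ patterns needs time $n^3$, up to polylogarithmic factors. If the rules must have constant predicates, the tight exponent is 2.

More generally, all rationals $1\le d\le s\le3$ occur as the time exponents of one RDF rule set on graphs and on schemas. If rules may use an auxiliary relation, the rational pairs with $d\ge1$ that occur are exactly those with $d\le s\le 3d$. The bounds hold on the deterministic word RAM and use no complexity assumption.

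## 1 Introduction

A monitoring system with a fixed set of safety rules faces two questions. The first is whether a rule fires on the data collected so far. The second is whether it could ever fire, given the kinds of data that the installed sensors produce. Pareti et al. [17] formalised the second question as *rule applicability* on a *triplestore schema*, a set of triple patterns whose variables act as wildcards.

They gave two solutions. The `critical` approach, adapted from Marnette [14], fills the wildcards with the known constants in every possible way and runs the rules on the result. The `score` approach runs rewritten rules on a *sandbox* graph that is no larger than the schema, and was faster by orders of magnitude in their experiments. For fixed rules, they classify schema reasoning as PTIME-complete, like ordinary Datalog evaluation. One might therefore hope that a good enough rewriting makes reasoning on a schema as cheap as reasoning on a graph of the same size.

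In this paper we show that this is impossible, and we determine how large the gap can be. If firing takes time $O(n^d)$ on graphs, where $d\ge1$, the critical instance decides applicability in time $O(n^{3d})$, or $O(n^{2d})$ for rules with constant predicates. We construct recursive RDF rule sets with $d=1$ for which no deterministic word RAM improves these bounds by more than a polylogarithmic factor. The same construction realises all rational pairs $1\le d\le s\le 3$ of graph and schema exponents. With one auxiliary relation, it realises all rational pairs that the upper bound permits. The cubic lower bound also applies to computing a schema consequence, even on inputs whose consequence is a single pattern.

The main difficulty is that the rules must be hard on schemas and yet easy on *every* graph. RDF does not separate input triples from inferred ones, so a graph can forge any intermediate result of the rules. Our rules charge each inference step to a triple of the input. A graph has few triples to spend, whereas one wildcard pattern supplies many.

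## 2 Background

We use the model of [17]. A *constant* is a URI or a literal. A triple of constants is *valid* if its subject and predicate are URIs, and a *graph* is a finite set of valid triples. A *triple pattern* $[x,y,z]$ may also contain variables. In rules we write variables in italics and URIs in sans-serif.

A *rule* $A\to C$ consists of two sets of triple patterns. Each variable of the consequent $C$ occurs in the antecedent $A$, and occurs only once in $C$. For every match of $A$, the rule adds the corresponding instance of $C$, provided that this instance is valid. We denote the closure of $I$ under a rule set $R$ by $clos(I,R)$.

We call these rules *plain*. We also consider *extended* rules, which may contain atoms of auxiliary relations of any arity, as in Datalog. Auxiliary relations are initially empty, and their atoms are always valid. A rule set has *dimension* $w=2$ if all its triple patterns have a URI as predicate, and dimension $w=3$ otherwise.

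Algorithms are deterministic word RAMs with $O(\log n)$-bit words, the usual arithmetic and Boolean instructions, and zero-initialised memory. Constants are given as identifiers of $O(\log n)$ bits. A table indexed by a bounded number of identifiers therefore has constant access time. The rule set is always fixed.

We use two published algorithms.

- The least model of a set of propositional definite Horn clauses is computable in linear time [8].
- Consider a fixed join of $L$ relations, each with $O(n)$ tuples, in which every attribute occurs in exactly $\ell$ relations. It has $O(n^{L/\ell})$ results [4], and they can be listed in time $O(n^{L/\ell})$ [16].

## 3 Problem Description

A *schema* $S$ is a set of triple patterns in which no variable occurs twice, together with a *no-literal set* of variables. This set includes all variables in subject or predicate position. A pattern *models* the triples obtained by replacing its variables with constants, using only URIs for variables in the no-literal set. Let $M(S)$ be the set of all triples modelled by $S$. The *instances* of $S$ are the finite subsets of $M(S)$. The *schema consequence* $con(S,R)$ is a schema whose instances are the subsets of the closures of instances of $S$.

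For a rule set $R$ with a distinguished rule $r$, we compare two problems.

- **Firing.** Given a graph $I$ with $n$ triples, does the antecedent of $r$ match $clos(I,R-r)$?
- **Applicability.** Given a schema $S$ with $n$ patterns, does $r$ fire on some instance of $S$?

The *exponent* of a problem is the infimum of the $\sigma$ for which it is decidable in time $O(n^\sigma)$. We call the exponents of these two problems the *graph exponent* and the *schema exponent*.

For example, consider a mine with sensors in $n$ tunnels. Its schema has a pattern $[v_i,\mathsf{hasFeatureOfInterest},\mathsf{Tunnel}_i]$ for each tunnel. Filling the wildcards with the known constants gives about $n^2$ triples. For a rule that marks each observed tunnel as monitored, nearly all of them are useless, and one triple per pattern suffices. We ask whether such a saving is available whenever the rules are cheap on graphs.

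## 4 The Cost of Reasoning on a Schema

**The Critical Approach.** Let $\lambda$ be a fresh URI. The *critical instance* consists of the triples of $M(S)$ that use only $\lambda$ and the constants of $S$ and $R$. The following bound is implicit in [14, 17].

**Theorem 1.** *Let $R$ be a plain or extended rule set of dimension $w$, and let $d\ge1$. If firing is decidable in time $O(n^d)$, then applicability is decidable in time $O(n^{wd})$. Conversely, an algorithm for applicability decides firing within the same time bound.*

Hence a graph exponent $d\ge1$ and the corresponding schema exponent $s$ satisfy $d\le s\le wd$. Fix $w\in\{2,3\}$ and rationals $1\le d\le s\le wd$. We now construct a rule set $R(w,d,s)$ with these exponents.

**Parameters and Vocabulary.** Let $D=\max(w,\lceil s\rceil)$. Choose a positive integer $L$ such that
$$a=L/D,\qquad e=L/s,\qquad f=L/(wd)$$
are integers. Then $a\le e$ and $f\le e\le wf\le L$. In the main case $(w,d,s)=(3,1,3)$ we can take $D=L=3$ and $a=e=f=1$.

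We write $T(x_1,\dots,x_w)$ for $[x_1,x_2,x_3]$ if $w=3$, and for $[x_1,\mathsf t,x_2]$ if $w=2$. If $D=w$, then $F$ is another name for $T$. Otherwise $F$ is an auxiliary relation of arity $D$. The *goal* is $\gamma=F(\mathsf{ok},\dots,\mathsf{ok})$. The distinguished rule $r$ is $\gamma\to\gamma$, so it fires exactly when $\gamma$ is in the closure. A rule with empty antecedent derives the *start atom* $F(\mathsf{start},\dots,\mathsf{start})$.

We use two sets of predicates:
$$K=\{\mathsf k_1,\dots,\mathsf k_e\},\qquad P=\{\mathsf p_*\}\cup\{\mathsf p_{ih}: 0\le i\le2,\ 1\le h\le D\}.$$
A triple with predicate in $K\cup P$ is a *link*. Its subject is a *source*. Its object is a *digit* if the predicate is in $K$, and a *target* otherwise. The URIs in $K\cup P\cup\{\mathsf t\}$ are *reserved*. For $\ell\le e$, let
$$spell(u;z_1\dots z_\ell)=\{[u,\mathsf k_j,z_j]:1\le j\le \ell\}.$$

**The Step Rule.** Take variables $z_1,\dots,z_L$, with indices read modulo $L$. Let $z[j,\ell]$ be the cyclic window $z_{j+1}\dots z_{j+\ell}$. The step rule has consequent $F(y_{01},\dots,y_{0D})$, and its antecedent has four parts.

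- **(S1)** For each $1\le h\le D$: the patterns $spell(x_h;z[(h-1)a,a])$, $[x_h,\mathsf p_*,y_*]$, and $[x_h,\mathsf p_{ih},y_{ih}]$ for $i=0,1,2$.
- **(S2)** For each $0\le j<L$: the patterns $spell(u_j;z[j,e])$.
- **(S3)** For each $0\le j<L$: the patterns $T(v_{j1},\dots,v_{jw})$ and $spell(v_{ji};z[j+(i-1)f,f])$ for $1\le i\le w$.
- **(S4)** The atoms $F(y_{11},\dots,y_{1D})$ and $F(y_{21},\dots,y_{2D})$.

Intuitively, a word of $L$ digits selects a Horn clause through (S1), and (S4) checks the premises of this clause. Part (S2) allows $O(n^s)$ words. On a graph, (S3) allows only $O(n^d)$ words, but on a schema it can be satisfied by wildcards.

**Clash and Replacement Rules.** This intuition assumes that each source has one spelling, and that each word selects one clause. The remaining rules handle inputs that violate these assumptions.

The *clash rules* derive $\gamma$ when a constant has two of the four roles source, digit, target and reserved. Their antecedents are
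$$\{[u,\mathsf q,x],[x,\mathsf q',y]\},\quad \{[u,\mathsf k,x],[u',\mathsf p,x]\},\quad \{[\mathsf v,\mathsf q,x]\},\quad \{[x,\mathsf q,\mathsf v]\},$$
for all $\mathsf q,\mathsf q'\in K\cup P$, $\mathsf k\in K$, $\mathsf p\in P$ and reserved $\mathsf v$.

A *licence* for $(y,y')$ is one of the following graph patterns, where $\mathsf k\in K$ and $\mathsf p\in P$:
$$\{[u,\mathsf k,y],[u,\mathsf k,y']\},$$
$$spell(u;z_1\dots z_a)\cup spell(u';z_1\dots z_a)\cup\{[u,\mathsf p,y],[u',\mathsf p,y']\}.$$
Let $\tau(y)$ be either an $F$-atom with $y$ in one position and distinct new variables elsewhere, or a link pattern $[x,\mathsf q,y]$ with $x$ new. For each licence $A$ and each such $\tau$ there is a *replacement rule* $A\cup\{\tau(y)\}\to\tau(y')$. This completes the definition of $R(w,d,s)$.

**Theorem 2.** *Let $w\in\{2,3\}$, and let $1\le d\le s\le wd$ be rational. The rule set $R(w,d,s)$ has dimension $w$, and it is plain if $s\le w$. There is a constant $c$ such that, on the deterministic word RAM:*

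1. *firing is decidable in time $O(n^d)$, but not in time $O(n^d/\log^c n)$;*
2. *applicability is decidable in time $O(n^s)$, but not in time $O(n^s/\log^c n)$.*

The upper bounds hold for all inputs, including those that contain literals or reserved URIs. For $w=2$, the hard schemas have wildcards only in subject position, as in the example of Section 3.

**Canonical Instances and Rewritings.** For the plain rule set $R(3,1,3)$, firing takes linear time. Building the critical instance and deciding firing on it is then optimal up to a polylogarithmic factor. In particular, no graph on which $r$ fires exactly when it is applicable can be computed from the schema in deterministic time $O(n^{3-\varepsilon})$. Nor can any correct rewriting be evaluated on the sandbox within that time. The set $R(2,1,2)$ gives the same conclusions, with exponent 2, for constant predicates.

**Schema Consequences.** An algorithm for $con(S,R)$ might be slow merely because its output is large. The next theorem rules out this explanation.

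**Theorem 3.** *There are a plain rule set $R^+$ and a constant $c$ with the following property. No deterministic word RAM that computes $con(S,R^+)$ for all $S$ runs in time $O(n^3/\log^c n)$ on the schemas whose consequence is equivalent to a single pattern.*

The proofs are in the appendices.

**The Range of Plain Rules.** We do not realise $s>3$ with plain rules. A derivation from the critical instance needs only $O(n^3)$ distinct triples, so it can be guessed and checked in time $O(n^3)$. A plain rule set with $s>3$ would thus separate nondeterministic from deterministic RAM time by a polynomial factor, which we do not know how to do.

## 5 Related Work

The closest work is [17] and its extension to a fragment of SHACL [18]. These papers compare `critical` and `score` experimentally. Wildcards also appear as the universal nulls of Grahne and Moallemi [10], who prove polynomial-time bounds for query evaluation. Chen and Grohe [6] study how succinct relations affect the tractability of constraint satisfaction. We know of no earlier unconditional polynomial gap between the graph and schema complexity of the same rules. For grammar-compressed strings, Abboud et al. [1] ask the analogous question of whether decompressing first is optimal, and give conditional answers.

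Zhao et al. [19] prove lower bounds for Datalog over the tropical semiring. Their bound on grounding size is unconditional, while their time bound assumes the min-weight clique hypothesis. That hypothesis and the hyperclique hypothesis have recently been refuted [3, 9]. Our bounds rest on diagonalisation [7], like the unconditional bounds for pebble games and consistency tests of Adachi, Iwata and Kasai [2] and Berkholz [5]. Those results show that particular polynomial-time problems are hard. Here the hard rules must also be provably easy on all graphs.

Several ingredients are borrowed. Heath, Kolesnikov and Ostrovsky [12] and Heath [11] showed that circuits with cycles simulate a RAM with polylogarithmic overhead. Lemma 2 follows their method, with a tree of single-use records and online radix routing as in [11]. It also uses the classical packing argument for butterfly networks [13]. We prove the lemma in full because we need wiring that is described separately on each address bit. The replacement rules imitate the treatment of functional properties and keys in OWL 2 RL [15].

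## 6 Conclusion

Passing from a graph to a triplestore schema can cube the deterministic time needed for a fixed rule set, and can square it when predicates are constant. These are the costs of the critical instance, so its worst-case exponent cannot be improved.

Our rules are recursive and purpose-built, and the result is consistent with the practical advantage of `score`. It shows that a better worst-case guarantee must restrict the rules or the schemas, and that requiring the rules to be fast on graphs is not enough. Randomised algorithms, and the exact cost of a single rule application, are not settled here.

## A Proof of Theorem 1

**Proof.** Rules are monotone and derivations are finite. Hence $r$ is applicable exactly when its antecedent matches $clos(M(S),R-r)$.

Consider the map that fixes the constants of $S$ and $R$ and sends all other constants to $\lambda$. It sends $M(S)$ into the critical instance, which is itself a subset of $M(S)$. It preserves validity, matches and derivations. So $r$ is applicable exactly when it fires on the critical instance.

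A pattern with at most two variables contributes $O(n^2)$ triples to this instance. Up to renaming there are at most two patterns with three variables, and each contributes $O(n^3)$ triples. The instance can therefore be built in time $O(n^3)$.

If $w=2$, we keep only the triples whose predicate occurs in $R$. A pattern with a constant subject or object then contributes $O(n)$ triples. Up to renaming, only $O(1)$ other patterns contribute, each with $O(n^2)$ triples. In both cases we decide firing on a graph of size $O(n^w)$, in time $O(n^{wd})$.

For the converse, a graph $I$ is a schema without variables, and $M(I)=I$. ∎

## B Proof of Theorem 2

Write $R=R(w,d,s)$. The claims about dimension and plainness are immediate from the definition. We first describe the closure under $R$ by a propositional Horn formula. Both the upper and the lower bounds use this description.

### B.1 The closure as a Horn formula

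Given a schema $S$, let $M$ be $M(S)$ together with the start atom. Then $r$ is applicable if and only if $\gamma\in clos(M,R)$.

Call $S$ *clean* if no clash rule matches $M$, that is, if the four roles are disjoint in $M$. If $S$ is not clean, then $r$ is applicable. Suppose that a pattern with a variable subject or object models a link. It then also models a link with $\mathsf t$ in that position, so $S$ is not clean. Every other pattern models $O(1)$ links. We can therefore test cleanness in linear time, and a clean schema has $O(n)$ links. From now on, let $S$ be clean.

We define an equivalence $\sim$ on constants in two stages.

1. On digits, $\sim$ is generated by the pairs $(y,y')$ such that $[u,\mathsf k,y],[u,\mathsf k,y']\in M$ for some $u$ and $\mathsf k\in K$. If $u$ has links with all of $\mathsf k_1,\dots,\mathsf k_\ell$, the classes of their objects form a well-defined word $sp_\ell(u)$. We call $sp_a(u)$ the *key* of $u$.
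2. On targets, $\sim$ is generated by the pairs $(y,y')$ such that $[u,\mathsf p,y],[u',\mathsf p,y']\in M$ for some $\mathsf p\in P$ and some sources $u,u'$ whose keys are defined and equal.

Every other constant, including every source and reserved URI, is alone in its class. The *type* of an $F$-atom is the tuple of classes of its arguments. A type is *initial* if it is the type of an $F$-atom in $M$.

Let $\delta=\kappa_1\dots\kappa_D$ be a word of $L$ digit classes, cut into blocks of length $a$. We call $\delta$ *active* if the following conditions hold.

- **(A1)** For each $h$, some source with key $\kappa_h$ has links with all of $\mathsf p_*,\mathsf p_{0h},\mathsf p_{1h},\mathsf p_{2h}$, and the $\mathsf p_*$-targets of these $D$ sources are equivalent. By stage 2, the class of the $\mathsf p_{ih}$-target does not depend on which source is chosen. Let $Y_i(\delta)$ be the tuple of these classes for $h=1,\dots,D$.
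- **(A2)** Each cyclic window of $\delta$ of length $e$ equals $sp_e(u)$ for some source $u$.
- **(A3)** Each cyclic window of length $wf$ equals $sp_f(v_1)\dots sp_f(v_w)$ for some $T(v_1,\dots,v_w)\in M$.
- **(A4)** $Y_0(\delta)$ is the type of some valid $F$-atom.

Let $H$ be the least set of types that contains the initial types and is closed under the clauses $Y_1(\delta)\wedge Y_2(\delta)\to Y_0(\delta)$ for active $\delta$.

**Lemma 1.** *If $S$ is clean, then $\gamma\in clos(M,R)$ if and only if the type of $\gamma$ is in $H$.*

**Proof.** Let $E$ consist of the links of $M$ with their objects replaced by arbitrary equivalent constants. Let $Z$ be the union of $M$, $E$ and the valid $F$-atoms with type in $H$. Every $F$-atom of $Z$ has its type in $H$, so it suffices to prove that $clos(M,R)=Z$.

⇒) We show that $Z$ is closed under $R$. We first claim that every link of $Z$ is in $E$, and that every $T$-atom of $Z$ whose arguments are all sources is in $M$.

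A link is never such a $T$-atom, because its predicate is neither a source nor $\mathsf t$. So the claim holds for the elements of $M\cup E$. Consider an $F$-atom with type in $H$. If the type is initial, the atom arises from an atom of $M$ by replacing arguments with equivalent ones. Sources and reserved URIs are alone in their classes, so the claim holds for this atom. Otherwise all its arguments are targets, and it is neither a link nor a $T$-atom on sources. This proves the claim.

It follows that constants have the same roles in $Z$ as in $M$, so no clash rule matches $Z$. It also follows that a licence in $Z$ relates only equivalent constants, so the replacement rules do not leave $Z$. Finally, take a match of the step rule in $Z$ with a valid consequent, and let $\delta$ be the word of classes of $z_1,\dots,z_L$. By the claim, (S1)–(S3) give (A1)–(A3), and validity gives (A4). By (S4), both $Y_1(\delta)$ and $Y_2(\delta)$ are in $H$. The consequent has type $Y_0(\delta)$, and so it is in $Z$.

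⇐) We derive every element of $Z$. Each generating pair of digits satisfies a licence in both directions, and replacing the object of a link preserves validity. So all $K$-links of $E$ are derived. Two sources with the same key now spell a common word of digits. Hence each generating pair of targets also satisfies a licence in both directions, and all of $E$ is derived.

Let $y\sim y'$ be distinct. Then $y$ is the object of a link $[u,\mathsf q,y]\in M$, where $u$ can be chosen to have a key if $y$ is a target. Since $[u,\mathsf q,y']\in E$, the pair $(y,y')$ itself satisfies a licence. Validity is a condition on each position separately. So from one valid $F$-atom we can derive all valid $F$-atoms of the same type, changing one argument at a time. This covers the initial types.

For the other types we use induction on $H$, noting that every type in $H$ has a valid atom. Let $\delta$ be active, and suppose that the valid atoms of types $Y_1(\delta)$ and $Y_2(\delta)$ are derived. Assign representatives of the appropriate classes to $y_*$ and the $z_j$. Assign the $y_{ih}$ so that they form valid atoms of types $Y_i(\delta)$. The sources given by (A1)–(A3) complete a match of the step rule, since all of $E$ is available. This derives an atom of type $Y_0(\delta)$, and hence all valid atoms of that type. ∎

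### B.2 Upper bounds

We compute $\sim$ in linear time by two computations of connected components. We also record which classes contain a URI. After linear preprocessing, (A1), (A2) and (A4) can be tested for a given word with $O(1)$ table lookups.

For (A3), take each pattern that models $T$-atoms, including the start atom if $F=T$. Replace its variable arguments by $*$ and each constant argument $v$ by $sp_f(v)$. Discard the pattern if one of these words is undefined, and otherwise store the result. A window, cut into $w$ pieces, satisfies the condition exactly when each piece is spelled by some source and some stored tuple agrees with the pieces outside its stars. This takes $O(2^w)$ lookups. The no-literal set plays no role here, because sources are URIs.

We test whether a type is initial in the same way, storing classes instead of words. In this test, a variable from the no-literal set matches only the classes that contain a URI.

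The words satisfying (A2) form a join of $L$ relations of size $O(n)$, in which each position occurs in $e$ relations. They can be listed in time $O(n^{L/e})=O(n^s)$. If $S$ is a graph, then $M$ has at most $n+1$ elements. The words satisfying (A3) then form a join of $L$ relations of size $O(n)$, in which each position occurs in $wf$ relations. They can be listed in time $O(n^{L/(wf)})=O(n^d)$.

In either case we keep the active words and write down their clauses. We test the type of $\gamma$, and each type occurring in a clause, for being initial. We then compute the least model in linear time. By Lemma 1, this decides applicability in time $O(n^s)$ and firing in time $O(n^d)$.

### B.3 Simulating a RAM

A *bit program* of arity $m$ is a set of clauses
$$B_1(\alpha_1)\wedge B_2(\alpha_2)\to B_0(\alpha_0).$$
Each $B_i$ is a predicate symbol. Each $\alpha_i$ is a word of length $m$ whose $j$th entry is $0$, $1$ or the variable $\xi_j$. A clause stands for all its instantiations with $\xi\in\{0,1\}^m$, and a single premise is expressed by repeating it. The program *accepts* if $Acc(0^m)$ follows from $Start(0^m)$.

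In the next lemma, the description of a RAM program $Q$ includes an integer $\theta$. On input $(Q,m)$, the program runs with words of $\theta m$ bits. Hidden constants may depend on $Q$, but exponents do not.

**Lemma 2.** *There are a constant $c_0$ and an algorithm that, given $Q$ and $m$, outputs in time $O(m^{c_0})$ a bit program $\Pi(Q,m)$ of arity $m$ with the following property. For each $Q$ and all sufficiently large $m$, if $Q$ halts on input $(Q,m)$ within $2^m/m^2$ steps, then $\Pi(Q,m)$ accepts if and only if $Q$ accepts.*

**Proof.** We proceed in three stages.

*Stage 1: single-use records.* Represent the memory of $Q$ by a binary trie of depth $\theta m$. Each node is a *record* holding two pointers or one word. A null pointer represents a subtree of zeros. To access an address, we read the existing records on its path, write a fresh copy of the whole path from the leaf upwards, and remember the new root. The input is loaded by $O(1)$ such accesses. We add dummy accesses so that every step of $Q$ makes at least one.

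Each record is written once. It is read at most once, because it becomes unreachable afterwards. Number the records $z=1,2,\dots$ in order of creation. There are $O(2^m/m)$ of them. Give the request that writes record $z$ the *destination* $2z$, and the request that reads it the destination $2z+1$. For large $m$ we obtain fewer than $2^m$ requests $t=0,1,\dots$, with distinct destinations in $[0,2^m)$.

*Stage 2: a self-avoiding walk.* A *walker* moves through *cells* $(\ell,v)$, where $\ell$ is a *layer* and $v\in[0,2^m)$ is a *vertex*. It starts with the all-zero state at vertex $0$, in a layer $\ell_0$ used for nothing else. On entering a cell, it leaves a copy of its state there. It then reads the copy in one visited cell at the same vertex, possibly the current cell, chosen as a function of its state. Finally, it either halts, or changes state and moves to a cell whose vertex differs from $v$ in at most one bit. We describe a walker that serves the requests and never enters a cell twice.

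A *trip* from $u$ to $u'$ consists of $m$ moves. They overwrite the bits of $u$ with those of $u'$, from the least significant bit upwards. To *retrace* a trip is to follow its vertices backwards.

For $0\le i\le m$, let $pre_i(t)$ be the number formed by the top $i$ bits of the destination of $t$. Let $rk_i(t)$ be the number of earlier requests with the same value of $pre_i$. Put
$$pos_i(t)=2^{m-i}\,pre_i(t)+rk_i(t).$$
Destinations are distinct, so $rk_i(t)<2^{m-i}$ and $pos_i$ is injective. Moreover $pos_0(t)=t$, and $pos_m(t)$ is the destination of $t$.

The walker begins request $t$ at vertex $t$. For $i=0,\dots,m-1$ it does the following, starting at $pos_i(t)$.

1. It obtains two counters: the numbers of earlier requests with the same $pre_i$ whose next destination bit is $0$ and $1$. If $rk_i(t)=0$, both are zero. Otherwise the previous such request left them in layer $count_i$ at $pos_i(t)-1$. The walker makes a trip there, reads them and retraces the trip.
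2. Let $b$ be the next bit of its own destination. Counter $b$ equals $rk_{i+1}(t)$, so the walker now knows $pos_{i+1}(t)$. It increments this counter and records both counters by moving into layer $count_i$ at its current vertex.
3. It makes a trip to $pos_{i+1}(t)$.

At the destination, a write request moves into a layer $record$, leaving the record there as part of the state. A read request makes a trip to the preceding vertex, reads layer $record$ and retraces the trip. The walker then retraces the trips of item 3 back to vertex $t$, and makes a trip to $t+1$.

We group the trips into $O(m)$ families:

- the trips $t\to t+1$;
- for each $i\le m$, the trips $pos_i(t)\to pos_i(t)-1$;
- for each $i<m$ and each bit $b$, the trips of item 3 with next bit $b$.

Each family has $m$ layers of its own, one for each move, and $m$ more for retracing.

We claim that distinct trips $u\to u'$ and $v\to v'$ of one family are at different vertices after $j$ moves, for every $0\le j\le m$. A trip of item 3 leaves the top $i$ bits unchanged, so for such trips we may assume that the two requests have the same $pre_i$. They then have the same $pre_{i+1}$ as well. In every family we obtain
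$$0<|u'-v'|\le|u-v|.$$
For item 3 this holds because the requests with a given $pre_{i+1}$ form a subsequence of those with the corresponding $pre_i$. For the other families the two differences are equal and nonzero.

Suppose that the trips meet after $j$ moves. Then $u$ and $v$ agree outside their lowest $j$ bits, so $|u-v|<2^j$. Also $u'\equiv v'\pmod{2^j}$. This contradicts the displayed inequality and proves the claim.

The layers $count_i$ and $record$ are entered at most once per vertex, since each $pos_i$ is injective. Hence no cell is entered twice.

The walker uses $O(m^2)$ layers. Its state holds the registers of $Q$, one trie path, the positions $pos_i(t)$, its current cell and a few counters, which take $O(m^2)$ bits in total. The work between two moves is polynomial in $m$. One move is therefore computed by a NAND circuit that can be constructed in time polynomial in $m$.

*Stage 3: clauses.* This circuit has input wires $own_i$ for the state and $copy_i$ for the copy being read. It has wires $read_\ell$ that select the layer to read and depend only on the $own_i$. It has output wires $new_i$ for the next state and $acc$ for acceptance. It also has output wires $go_{\ell,j}$ for a move to layer $\ell$ that flips bit $j$, where $j=0$ means that no bit is flipped. Exactly one $read$ wire is true. Exactly one $go$ wire is true, unless the walker halts, in which case none is.

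The atom $W^\ell_{g,b}(v)$ is intended to say that cell $(\ell,v)$ is visited and that wire $g$ has value $b$ there. For all layers, wire indices and bit values, we include the following clauses.

- $Start(0^m)\to W^{\ell_0}_{own_i,0}(0^m)$.
- $W^\ell_{g',b'}(\xi)\wedge W^\ell_{g'',b''}(\xi)\to W^\ell_{g,\,1-b'b''}(\xi)$, for each gate $g$ with inputs $g',g''$.
- $W^\ell_{read_{\ell'},1}(\xi)\wedge W^{\ell'}_{own_i,b}(\xi)\to W^\ell_{copy_i,b}(\xi)$.
- $W^\ell_{go_{\ell',j},1}(\alpha)\wedge W^\ell_{new_i,b}(\alpha)\to W^{\ell'}_{own_i,b}(\alpha')$. If $j=0$, then $\alpha=\alpha'=\xi$. Otherwise $\alpha$ and $\alpha'$ are obtained from $\xi$ by putting opposite constants in position $j$, in both possible ways.
- $W^\ell_{acc,1}(\xi)\to Acc(0^m)$.

Since no cell is entered twice, each wire has a unique value in each visited cell. Take the atoms whose intended meaning is true, together with $Start(0^m)$ and, if the walker accepts, $Acc(0^m)$. This set is closed under the clauses. Conversely, each of its atoms is derivable, by induction along the walk and through the circuit. So the bit program accepts exactly when $Q$ does. ∎

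### B.4 Lower bounds

**Encoding a bit program.** Let $m$ be a multiple of $D$, let $\mu=m/D$, and let $\Pi=\Pi(Q,m)$. Cut the $m$ bit positions into $D$ blocks of length $\mu$. Take a URI $(B,\beta)$ for each predicate symbol $B$ and each $\beta\in\{0,1\}^\mu$, with $(Start,0^\mu)=\mathsf{start}$ and $(Acc,0^\mu)=\mathsf{ok}$. We represent the atom $B(\beta_1\dots\beta_D)$ by
$$F\big((B,\beta_1),\dots,(B,\beta_D)\big).$$

For each clause $\chi$ of $\Pi$, say $B_1(\alpha_1)\wedge B_2(\alpha_2)\to B_0(\alpha_0)$, take a further URI, also written $\chi$. For each block $h$ and each assignment $\beta\in\{0,1\}^\mu$ to the variables of that block, create a source $x=(\chi,h,\beta)$ with the links
$$[x,\mathsf p_*,\chi]\qquad\text{and}\qquad[x,\mathsf p_{ih},(B_i,\alpha_i^h(\beta))]\quad(i=0,1,2).$$
Here $\alpha_i^h(\beta)$ is block $h$ of $\alpha_i$ under the assignment $\beta$. It is well defined because $\xi_j$ can occur only in position $j$.

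There are $J=|\Pi|\,D\,2^\mu$ such sources. Take $\nu=\lceil J^{1/a}\rceil$ new URIs as digits, and add $K$-links that give these sources distinct keys. For each of the $\nu^e$ digit words of length $e$, add a *window source* that spells it and has no $P$-links. Since $a\le e$, the resulting graph $G$ has $O(\nu^e)$ triples. We extend $G$ in two ways.

- The schema $S_\Pi$ has an additional pattern for each window source $u$. This pattern is the $T$-atom with $u$ as its second argument and fresh no-literal variables elsewhere. The size of $S_\Pi$ is $O(\nu^e)=O(\nu^{L/s})$.
- For the graph $I_\Pi$, choose for each digit word of length $f\le e$ one window source whose word begins with it. Add all $T$-atoms on the chosen sources. Since $e\le wf$, the size of $I_\Pi$ is $O(\nu^{wf})=O(\nu^{L/d})$.

The additions model no links, so both inputs are clean. In both, $\sim$ is equality, and every digit word satisfies (A2) and (A3). All targets are URIs, so (A4) follows from (A1). By (A1), the active words are the concatenated keys of sources $(\chi,1,\beta_1),\dots,(\chi,D,\beta_D)$. The clause of such a word is the instantiation of $\chi$ at $\beta_1\dots\beta_D$.

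Every $F$-atom of $M$ other than the start atom has a source among its arguments, and so represents no atom of $\Pi$. Lemma 1 now gives
$$\Pi\text{ accepts}\iff r\text{ is applicable on }S_\Pi\iff r\text{ fires on }I_\Pi.$$

Let $\sigma=s$ for the input $S_\Pi$, and $\sigma=d$ for the input $I_\Pi$. In either case, the size $n$ of the input satisfies
$$n\ge2^{m/D},\qquad n^\sigma=O(\nu^L)=O(J^D)=O(2^m m^{c_0D}).$$
In particular $\log n=\Theta(m)$, and $\log_2 n\le 2m$ for large $m$. The input can be constructed in time $2^{m/\sigma}m^{O(1)}$.

**Diagonalisation.** Put $c=c_0D+3$, and first let $\sigma>1$. Suppose that an algorithm $\mathcal A$ solves the corresponding problem in time $O(n^\sigma/\log^c n)$.

Define a program $Q^*$ as follows. On input $(Q,m)$, it builds $\Pi(Q,m)$ and its encoding, runs $\mathcal A$, and gives the opposite answer. Choose its parameter $\theta$ large enough to simulate $\mathcal A$ with constant overhead on inputs of size at most $2^{2m}$. On input $(Q^*,m)$, its running time is
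$$2^{m/\sigma}m^{O(1)}+O(2^m m^{c_0D-c})=O(2^m/m^3).$$
For a sufficiently large multiple $m$ of $D$, this is below $2^m/m^2$. By Lemma 2, $Q^*$ accepts $(Q^*,m)$ if and only if $\Pi(Q^*,m)$ accepts. By its definition, it accepts if and only if $\Pi(Q^*,m)$ does not. This is a contradiction.

Finally, let $\sigma=1$. Rule $r$ does not fire on $n$ triples $[u_i,\mathsf t,u_i]$ with fresh URIs $u_i$. It does fire if any one of them is replaced by $[\mathsf t,\mathsf k_1,\mathsf t]$. An algorithm for either problem must therefore inspect all $n$ triples. This completes the proof of Theorem 2. ∎

## C Proof of Theorem 3

**Proof.** Let $\mathsf{any}$ be a new URI. Let $R^+$ be $R(3,1,3)$ together with the rule
$$\{\gamma,\ [\mathsf{any},\mathsf{any},x],\ [\mathsf{any},\mathsf{any},y],\ [\mathsf{any},\mathsf{any},z]\}\to[x,y,z].$$
Extend $S_\Pi$ to $S_\Pi^+$ by the pattern $[\mathsf{any},\mathsf{any},v]$, where $v$ allows literals. The new triples are not links, and their subject is neither a source nor a target. The analysis of Section B.4 therefore applies unchanged. Since the new rule requires $\gamma$, the rules $R^+$ derive $\gamma$ from $M(S_\Pi^+)$ exactly when $\Pi$ accepts. In that case they derive every valid triple, and $con(S_\Pi^+,R^+)$ is equivalent to a single pattern with three variables.

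Let $c$ be as in Section B.4, and suppose that an algorithm violates the theorem. Run it on $S_\Pi^+$, and stop it when its promised time bound expires. Answer yes exactly if it has halted with a schema that models $\gamma$. If $\Pi$ accepts, the promise applies and the answer is yes. If $\Pi$ does not accept, a correct output cannot model $\gamma$, and the answer is no.

This decides whether $\Pi$ accepts in time $O(n^3/\log^c n)$. The diagonalisation in Section B.4 uses $\mathcal A$ only on these encodings, so it gives the same contradiction. ∎
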